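# Near-Instance-Optimal Communication for Decentralized Federated Learning on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In decentralized federated learning (DFL), workers with non-IID data and unequal traffic budgets must keep their models close to a common average. Recent mechanisms select links from observed model divergences, but their distance from the best possible communication is unknown. For high-dimensional models, we give an online mechanism that is near-optimal on every connected network and for every sequence of local updates. It competes with all protocols that know the whole sequence in advance up to a rotation, whatever compression, memory or network coding they use. With $m$ workers and polynomially related budgets, it loses a factor $O(\sqrt{\log m})$ in consensus error and $O(\log^3 m)$ in each worker's traffic. When only total traffic is limited, a probabilistic variant attains $1+\delta$ times the optimal squared error with overhead $O(\delta^{-4}\log m)$. Under individual budgets, every online protocol needs overhead $\Omega(\log m)$.

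**Index Terms**—*Decentralized Federated Learning, Non-IID Data, Probabilistic Communication, Instance Optimality, Cut-Set Bounds.*

## 1 Introduction

DFL replaces the parameter server with exchanges between neighboring workers. These exchanges are expensive in edge networks, so the main design question is who should send what, and when. Three features make this difficult. 1) **Non-IID data:** updates may be correlated in any way across workers and rounds. 2) **Unequal budgets:** a worker with little bandwidth may separate parts of the network that need each other. 3) **An unknown future:** updates appear only as training proceeds.

Liu *et al.* [1] address the question with CEDFL. A coordinator collects weight divergences and favors links whose endpoints differ, subject to a budget for each worker. Their search for a policy is heuristic. They leave open how little traffic a given training run needs, and whether a coordinator can approach that amount online.

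One could compare a policy with the best schedule of model averagings. That benchmark omits protocols that predict updates, reuse old messages, compress against side information or code inside the network. We compare with all of these at once.

TABLE 1: Guarantees of earlier schemes and of this work.

| Scheme | Adapts to data | Unequal bandwidth | Matching lower bound |
|---|---|---|---|
| NetMax [2] | × | ✓ | none |
| CEDFL [1] | ✓ | ✓ | none |
| Leon SGD [3] | × | ✓ | worst case over losses |
| This work | ✓ | ✓ | for each update sequence |

Our mechanism, deficit-driven DFL (DDFL), measures how much of the global model a *group* of workers cannot build from the vectors it already holds. The contributions are as follows.

- We prove that DDFL is within polylogarithmic factors of every protocol, for all workers' budgets simultaneously (Theorem 6). The factors do not depend on the topology, the horizon, the dimension or the size of the updates.
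- For total traffic, we give explicit communication probabilities that nearly attain the optimal error (Theorem 8). They do so on any connected graph, even against a competitor on the complete graph.
- We show that a logarithmic overhead is unavoidable for online protocols under individual budgets (Theorem 9).

## 2 Preliminaries and Problem Formulation

### 2.1 Network Model

The network is a connected graph $(\mathcal M,\mathcal E)$ with $m\ge2$ workers, and models lie in $\mathbb R^d$. Worker $i$ has neighbor set $\mathcal N_i$ and a budget of $B_i$ bits, sent or received, for all $T$ rounds. We assume $B_i\ge d|\mathcal N_i|$ and put

$$\beta=\frac{\max_iB_i}{\min_iB_i},\qquad J=\lceil\log_2(2m^2\beta)\rceil .$$

A round may contain several communication steps. Throughout, $C$ denotes an absolute constant whose value may change.

### 2.2 Decentralized Federated Learning

Take the initial model as the origin. In round $t$, worker $i$ produces an update $u_i^t\in\mathbb R^d$ with any local optimizer. The *global model* is

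$$z^t=\frac1m\sum_{i\in\mathcal M}\sum_{s\le t}u_i^s .$$

After communicating, worker $i$ must hold a model $\omega_i^t$ close to $z^t$. For mean-preserving gossip, $\|\omega_i^t-z^t\|$ is the usual consensus distance [1], [4].

Our workers store their own updates and the vectors they decode.

**Assumption 1. (High Dimension)** *The number $n$ of distinct vectors stored during a run is at most $d/2$.*

With a constant tolerance $\varepsilon$ and updates of norm at most $G$, DDFL has $n=O(mT\log(2+G/\varepsilon))$.

**Assumption 2. (Coordinator)** *On the span of the stored vectors, a coordinator knows a Euclidean norm whose square is within a factor $1\pm\zeta$ of the true one, where $\zeta\le1/(20J)$. As in [1], scalar control messages are not charged.*

A shared Gaussian sketch with $O(\zeta^{-2}(n+\log\frac1\gamma))$ rows provides such a norm with probability $1-\gamma$. Its size does not depend on $d$. The sketch remains valid when new vectors depend on earlier sketches, because each new Gram–Schmidt direction has an independent Gaussian image.

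### 2.3 Convergence Analysis

The following standard estimate shows that tracking $z^t$ suffices for learning, with no bound on data heterogeneity.

**Lemma 1.** *Let $f=\frac1m\sum_if_i$ with each $f_i$ $L$-smooth. Let $-u_i^t/\eta$ be conditionally independent, unbiased estimates of $\nabla f_i(\omega_i^{t-1})$ with variance at most $\sigma^2$, where $\eta\le1/L$. If $\|\omega_i^t-z^t\|\le r$ always holds, then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(z^t)\|^2\le\frac{2(f(0)-\inf f)}{\eta T}+\frac{\eta L\sigma^2}{m}+L^2r^2 .$$

The proof is in Appendix A.

### 2.4 Problem Formulation

A competitor that knew the updates exactly would never need to communicate. We therefore hide only the coordinate system from it.

**Definition 2.** Fix a sequence $u=(u_i^t)$, and let $O$ be a uniformly random orthogonal $d\times d$ matrix. In a *protocol for $u$*:

- All workers know $u$ in advance and share random coins independent of $O$.
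- Worker $i$ receives $Ou_i^t$ in round $t$.
- Workers compute arbitrarily, exchange bits over links, and output $\omega_i^t$ at the end of round $t$.
- Silence carries no information. Given the coins, the bits sent over a link through any round form a prefix-free description of everything that has happened on it.

Let $b_e$ be the expected number of bits on link $e$. Write $b(A)$ for the sum of $b_e$ over links with exactly one endpoint in $A$, and put $b_i=b(\{i\})$. The *errors* of the protocol are

$$y_{i,t}=\big(\mathbb E\|\omega_i^t-Oz^t\|^2\big)^{1/2}.$$

Rotation preserves all norms, divergences and correlations. The class therefore contains quantized gossip and gradient tracking under any link schedule, including one chosen in hindsight. It also contains nonlinear and interactive codes.

Given tolerances $\varepsilon_t>0$, we want an online mechanism that nearly meets

$$y_{i,t}\le\varepsilon_t,\qquad b_i\le\rho B_i\qquad\text{for all }i,t \tag{1}$$

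whenever some protocol does. The mechanism is not told $\rho$.

## 3 Algorithm Design

### 3.1 Motivation for Algorithm Design

Two examples show that the size of a divergence does not measure the need to communicate.

First, take two workers, the second with zero updates. Let $z^t$ alternate between $0$ and unit vectors $v_1,v_2,\dots$. If the $v_k$ coincide, one message suffices for the whole run. If they are orthogonal, Lemma 5 below requires $\Omega(dT)$ bits at tolerance $1/2$. The updates differ by the same amount in both cases.

Second, take a path $a,b,c$ with updates $x+w$, $x-w$ and $x$. The divergence across $bc$ may be huge. Yet this link needs no traffic, since $a$ and $b$ can recover $x$ together.

Accordingly, let $\mathcal K_i$ be the span of the vectors stored by worker $i$, and let $\mathcal K_A=\sum_{i\in A}\mathcal K_i$. The *deficit* of a nonempty set $A$ is

$$D(A)=\operatorname{dist}^2(z^t,\mathcal K_A),$$

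measured in the coordinator's norm. It does not increase as $A$ grows, and $D(\mathcal M)=0$. The *estimate* of worker $i$ is the point of $\mathcal K_i$ attaining $D(\{i\})$.

### 3.2 Algorithm Description

DDFL uses two subroutines. Their proofs are in Appendix A.

**Choosing links.** Fix link prices $c_e>0$. Let $\mathcal I$ be a family of nonempty proper subsets of $\mathcal M$ that is closed under taking nonempty subsets. A forest is *feasible* if none of its components lies in $\mathcal I$.

Run Kruskal's algorithm. When a link merges two clusters, keep it if at least one of them lies in $\mathcal I$. Call the kept forest $F(\mathcal I,c)$.

Let $\mathcal L_c$ be the family of proper clusters formed by Kruskal's algorithm. For $A\in\mathcal L_c$, let $\ell_A$ be the price at which $A$ is absorbed minus the price at which it was formed. Singletons are formed at price zero. Neither $\mathcal L_c$ nor $\ell$ depends on $\mathcal I$.

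**Lemma 3** (cf. [15]). *The forest $F(\mathcal I,c)$ is feasible. For every link $e$ and every feasible forest $H$,*

$$\sum_{A\in\mathcal L_c:\ |e\cap A|=1}\ell_A\le2c_e,\qquad c(F(\mathcal I,c))\le\sum_{A\in\mathcal L_c\cap\mathcal I}\ell_A\le2c(H).$$

**Computing sums.** The summands may be large and nearly cancel. Modular arithmetic makes the cost independent of their size.

**Lemma 4.** *Suppose each worker $i$ of a tree holds a summand $x_i$ and a vector within $r_i$ of $x=\sum_ix_i$. The numbers $r_i\ge\xi>0$ are known to all. Root the tree at a worker with smallest $r_i$. Then all its workers can decode a common vector within $\xi$ of $x$, using at most $Cd\log(2mr_i/\xi)$ bits on the link from $i$ to its parent.*

**Prices.** Let $N_i$ count the past activations of links at worker $i$. With $\kappa=\lceil\ln m\rceil+1$, set

$$v_i=\kappa+\frac{dN_i}{B_i},\qquad w_i=v_i^{\kappa-1}+\frac1m\sum_jv_j^{\kappa-1},\qquad c_{ij}=\frac{w_i}{B_i}+\frac{w_j}{B_j}. \tag{2}$$

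**Algorithm 1** DDFL in round $t$

1. Each worker stores $u_i^t$.
2. While $Q:=\max_iD(\{i\})>100J\varepsilon_t^2$, perform the following *step*.
   - For $j=0,\dots,J$, let $\theta_j=\frac Q8(1+\frac jJ)$ and $\mathcal I_j=\{A:D(A)>\theta_j\}$. Compute $F_j=F(\mathcal I_j,c)$.
   - Choose $j<J$ with $c(F_j)\le2c(F_{j+1})$, and activate $F_j$.
   - In each component $A$ with $|A|\ge2$, write the point attaining $D(A)$ as $\sum_{i\in A}x_i$ with $x_i\in\mathcal K_i$. Send worker $i$ the coefficients of $x_i$.
   - In each such component, apply Lemma 4 with $r_i=2\sqrt Q$ and $\xi=\sqrt Q/(40J)$. Its workers store the decoded vector.
   - Update the prices by (2).
3. Each worker sets $\omega_i^t$ to its estimate.

### 3.3 A Probabilistic Variant

If only total traffic matters, one shared random number can replace the prices and the forest search. Here we take $\zeta=0$ and write $e_i=\operatorname{dist}(z^t,\mathcal K_i)$.

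**Algorithm 2** Probabilistic DDFL in round $t$, with parameter $\lambda>0$

1. Store the updates. Let $l\ge0$ be the least integer with $\max_ie_i^2\le4^l\lambda$.
2. For $Q=4^l\lambda,4^{l-1}\lambda,\dots,\lambda$, perform the following step.
   - Draw one uniform $U\in(0,1)$. Put $\theta=UQ/16$ and $S=\{i:e_i^2>\theta\}$.
   - If $S=\mathcal M$, compute $z^t$ over a spanning tree. Otherwise, send to each component of $S$ the estimate of an adjacent worker outside $S$.
   - Use Lemma 4 with $\xi=\sqrt\theta$, with $r_i=2e_i$ on $S$, and with $r_i=\xi$ for the adjacent worker. Store the decoded vectors.
3. Each worker sets $\omega_i^t$ to its estimate.

Worker $i$ is thus served with probability $\min\{1,16e_i^2/Q\}$. Sharing $U$ ensures that every relay on its route is being served as well.

## 4 Performance Analysis

### 4.1 A Lower Bound for All Protocols

The next lemma converts progress made by our workers into bits that any competitor must spend.

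**Lemma 5.** *Fix a protocol for $u$, a proper set $A\subset\mathcal M$, and $i\in A$. Let*

$$K_1\subseteq K_1'\subseteq K_2\subseteq K_2'\subseteq\cdots$$

*be subspaces of dimension at most $d/2$, where $K_s$ contains the updates of $A$ through round $t_s$. Put*

$$e_s=\operatorname{dist}(z^{t_s},K_s),\qquad g_s^2=e_s^2-\operatorname{dist}^2(z^{t_s},K_s').$$

*Then*

$$\sum_{s:\ g_s>y_{i,t_s}}\Big(\frac{g_s-y_{i,t_s}}{e_s+y_{i,t_s}}\Big)^2\le\frac{3b(A)}d .$$

The proof is in Appendix B. The subspaces need not be related to the competitor's messages, so we may take them from our own run.

### 4.2 Individual Budgets

**Theorem 6.** *Under Assumptions 1 and 2, Algorithm 1 satisfies, on every connected graph and for every update sequence $u$,*

$$\|\omega_i^t-z^t\|\le11\sqrt J\,\varepsilon_t\qquad\text{for all }i,t.$$

*If any protocol for $u$ satisfies (1), then each worker $i$ sends and receives at most*

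$$C\,(1+J\rho)\,\log m\,\log(mJ)\;B_i$$

*bits.*

The proof is in Appendix C. For $\rho=1$ and $\beta\le\operatorname{poly}(m)$, the traffic overhead is $O(\log^3m)$.

**Remark 7.** The theorem holds for each run separately. The updates and tolerances may therefore depend on the models produced by DDFL, and the competitor may be chosen afterwards. With constant tolerance, Lemma 1 applies with $r=11\sqrt J\varepsilon$.

Link selection takes polynomial time. Decoding also does if $\log(mJ)$ is replaced by $\log(mJd)$; see Appendix A.

### 4.3 Total Traffic

**Theorem 8.** *Fix $u$ independently of the draws of Algorithm 2, and let Assumption 1 hold in every run. Suppose some protocol for $u$, on any graph on $\mathcal M$, has*

$$\sum_eb_e\le B,\qquad\sum_{i,t}y_{i,t}^2\le\Xi,$$

*where $B,\Xi>0$. For $0<\delta\le1$, run Algorithm 2 on any connected graph with $\lambda=\delta^4d\,\Xi/(384B)$. Then*

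$$\mathbb E\sum_{i,t}\|\omega_i^t-z^t\|^2\le(1+4\delta)\,\Xi,\qquad \mathbb E[\text{total bits}]\le C\delta^{-4}B\log m .$$

The proof is in Appendix D. In total traffic, a ring is thus nearly as good as the complete graph, whatever the data distribution.

### 4.4 The Cost of Deciding Online

Call a protocol in Definition 2 *online* if it learns $u$ only one round at a time.

**Theorem 9.**

*(a) Under Assumption 1, Algorithm 1 has a version that is an online protocol, with no control messages. It obeys the traffic bound of Theorem 6 and has*

$$y_{i,t}^2\le100J\varepsilon_t^2+4mn\,e^{-d/2}\|z^t\|^2 .$$

*(b) Fix $\alpha\ge1$ and $\varepsilon>0$. For arbitrarily large $m$ and all sufficiently large $d$, there are a graph, budgets with $\beta\le m$, and a family of sequences with the following properties.*

- *Each sequence has a protocol with errors at most $\varepsilon$ and $b_i\le B_i$ for all $i$.*
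- *Every online protocol with errors at most $\alpha\varepsilon$ on the family has $b_i\ge B_i\log m/C$ for some worker and some sequence.*

The proof is in Appendix E.

**Discussion.** The results concern the traffic needed to track the realized updates. They are not lower bounds for optimizers that generate different updates. The benchmark also excludes gains from a known coordinate structure, such as sparsity. Latency and memory are not limited for either side, and control traffic is negligible only when $d$ is much larger than $n$.

## 5 Related Works

NetMax [2] and CEDFL [1] tune link probabilities. Other methods adapt the topology to the data [5], [6], or synchronize when a sketched variance crosses a threshold [7]. None is shown to be near-optimal among all protocols. Tyurin [3] obtains minimax time bounds on bandwidth-limited graphs, which are worst-case over losses. Yi and Zhang [8] give competitive algorithms for tracking between one observer and one receiver. Optimality for each input up to a symmetry follows the approach of [9].

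The closest information-theoretic work is that of Su and El Gamal [10], who prove cut-set bounds for averaging independent Gaussian sources over a network. Krithivasan and Pradhan [11] treat correlated sources that report to a single decoder. Our proof constrains the competitor only through cuts. It therefore shows that cut-set bounds are nearly attainable under arbitrary correlations, on arbitrary networks, when every node needs the average. We know of no earlier result of this kind, even offline.

Several tools are borrowed.

- Lemma 4 uses the modular coding idea of Körner and Marton [12] and its lattice version [11].
- Reuse of transmitted directions appears in [13], and sampling by squared residuals in [14].
- Lemma 3 is the spanning-tree method of Goemans and Williamson [15], which extends work of Imielińska, Kalantari and Khachiyan.
- The choice of $j$ is a region-growing argument [16], and the prices come from online load balancing [17].
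- Theorem 9(b) adapts the construction of [18].

## 6 Conclusion

For high-dimensional models, the communication that a DFL run needs can be approached online, within polylogarithmic factors, on any network and under individual budgets. The deficits of groups of workers supply enough information to do so. We do not know whether the factor $\sqrt J$ in the error is necessary. The optimal overhead, between $\log m$ and $\log^3m$, also remains open.

## Appendix A: Proofs of Lemmas 1, 3 and 4

*Proof of Lemma 1.* Put $a=\nabla f(z^{t-1})$ and $a'=\frac1m\sum_i\nabla f_i(\omega_i^{t-1})$, so that $\|a-a'\|\le Lr$. Given the past, smoothness yields

$$\mathbb Ef(z^t)\le f(z^{t-1})-\eta\langle a,a'\rangle+\frac{L\eta^2}2\Big(\|a'\|^2+\frac{\sigma^2}m\Big).$$

Insert $2\langle a,a'\rangle=\|a\|^2+\|a'\|^2-\|a-a'\|^2$, use $\eta L\le1$, and sum over $t$. □

*Proof of Lemma 3.* Each merge preserves two properties. A cluster in $\mathcal I$ is connected by kept links. In a cluster outside $\mathcal I$, no component of the kept links lies in $\mathcal I$. Both follow because supersets of sets outside $\mathcal I$ are outside $\mathcal I$. Since $\mathcal M\notin\mathcal I$, the forest is feasible.

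The clusters that contain a given endpoint of $e$ but not the other form a chain. The last of them is absorbed at price at most $c_e$. Summing over both endpoints gives the first inequality.

The number of current clusters in $\mathcal I$ never increases, and it drops whenever a link is kept. So the number of kept links of price above $s$ is at most the number of clusters in $\mathcal I$ alive at price $s$. Integrating over $s\ge0$ gives the second inequality.

Finally, a feasible $H$ has a link leaving each $A\in\mathcal I$, since otherwise $A$ would contain a component of $H$. The first inequality then gives the third. □

*Proof of Lemma 4.* Let $\Delta=2\xi/(m\sqrt d)$. Round $x_i/\Delta$ to $q_i\in\mathbb Z^d$, and put $q=\sum_iq_i$. Then $\|\Delta q-x\|\le\xi$. Worker $i$ therefore knows a point within $R_i=(mr_i/\xi)\sqrt d$ of $q$.

By a volume bound, at most $(Cmr_i/\xi)^d$ integer vectors have norm at most $2R_i$. Take the least prime $P$ exceeding both this number and $2R_i$. A random linear form modulo $P$ vanishes on each nonzero such vector with probability $1/P$. Hence some linear form $h_i$ vanishes on none of them. Worker $i$ can recover $q$ from $h_i(q)$, which takes $O(d\log(2mr_i/\xi))$ bits.

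Add the values $h_{\rm root}(q_i)$ up the tree, so that the root recovers $q$. Each parent then sends $h_i(q)$ to its child $i$.

Alternatively, reduce each coordinate modulo $\lfloor2R_i\rfloor+1$. Decoding is then immediate, and a message has $O(d\log(2mdr_i/\xi))$ bits. □

## Appendix B: Proof of Lemma 5

Let $M$ be the complete transcript of the links leaving $A$. By the prefix-free convention, $H(M\mid\text{coins})\le b(A)\ln2$, with entropy in nats. Let $\mathcal F_s$ consist of the coins and the restriction of $O$ to $K_s$.

Fix $s$ with $g_s>y_{i,t_s}$ and drop the indices. Writing $\Pi$ for orthogonal projection, define

$$v=\frac{(\Pi_{K'}-\Pi_K)z}{g},\qquad \Theta=Ov,\qquad W=\omega_i-O\Pi_Kz .$$

The unit vector $v$ lies in $K'$ and is orthogonal to $K$.

The workers in $A$ can be simulated through round $t_s$ from their inputs, the coins and $M$. Thus $W$ is a function of $(\mathcal F,M)$. Since $W=O(z-\Pi_Kz)+(\omega_i-Oz)$, we have

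$$\mathbb E\langle W,\Theta\rangle\ge g-y,\qquad\mathbb E\|W\|^2\le(e+y)^2. \tag{3}$$

Given $\mathcal F$, the vector $\Theta$ is uniform on the unit sphere of a space of dimension $d'\ge d/2$. The even moments of its marginals are at most those of $N(0,1/d')$. Hence, for every fixed $w$,

$$\mathbb E\big[\exp\langle w,\Theta\rangle\mid\mathcal F\big]\le\exp(\|w\|^2/d).$$

We use the Donsker–Varadhan inequality, $\mathrm{KL}(\mu\|\nu)\ge\mathbb E_\mu\phi-\ln\mathbb E_\nu\exp\phi$. Given $\mathcal F$, take $\mu$ to be the law of $(M,\Theta)$ and $\nu$ the product of its marginals. With $\phi=a\langle W,\Theta\rangle-a^2\|W\|^2/d$ and $a\ge0$, we have $\mathbb E_\nu\exp\phi\le1$. Averaging over $\mathcal F$ and using (3),

$$I(M;\Theta\mid\mathcal F)\ge\sup_{a\ge0}\Big[a(g-y)-\frac{a^2(e+y)^2}d\Big]=\frac d4\Big(\frac{g-y}{e+y}\Big)^2 .$$

Every later $\mathcal F_{s'}$ determines $(\mathcal F_s,\Theta_s)$. The differences $H(M\mid\mathcal F_s)-H(M\mid\mathcal F_s,\Theta_s)$ therefore sum to at most $H(M\mid\text{coins})$. Since $4\ln2<3$, the lemma follows. □

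## Appendix C: Proof of Theorem 6

**Step 1: the algorithm is well defined and accurate.** Each $\mathcal I_j$ contains the singleton of largest deficit, so each $F_j$ is nonempty. By (2), the weights $w_i$ differ by a factor of at most $2m$, and the prices by at most $2m\beta$. Hence $c(F_0)\le2^Jc(F_J)$, and a suitable $j$ exists.

Note that $J\ge3$, so $\zeta\le1/60$. Every component of $F_j$ has deficit at most $\theta_j\le Q/4$. Its best point has true squared error at most

$$\frac{\theta_j}{1-\zeta}\le\theta_j+\frac{\zeta Q}2\le0.26\,Q .$$

Each worker's estimate has true error at most $1.01\sqrt Q$, so $r_i=2\sqrt Q$ is valid in Lemma 4. After the step, every worker satisfies, in the true norm,

$$\operatorname{dist}^2(z^t,\mathcal K_i)\le\Big(\sqrt{\theta_j+\zeta Q/2}+\xi\Big)^2\le\theta_j+\frac{Q}{16J}. \tag{4}$$

Thus $Q$ at least halves, and the loop ends. On exit, every true squared error is at most $100J\varepsilon_t^2/(1-\zeta)$. This proves the first claim.

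**Step 2: no set is charged often.** In step $s$, let $F^s=F_j$ be the activated forest. Call $\mathcal I^s=\mathcal I_{j+1}$ the *charged* family. Let $n(A)$ be the number of steps with $A\in\mathcal I^s$.

Apply Lemma 5 with $K_s$ and $K_s'$ equal to $\mathcal K_A$ before and after step $s$. If $A$ is charged, then

$$e_s^2\ge\frac{\theta_{j+1}}{1+\zeta}\ge\theta_j+\frac Q{8J}-\frac Q{80J}.$$

Together with (4), this gives $g_s^2\ge Q/(20J)$. Also $e_s\le1.01\sqrt Q$, and the loop condition gives $y_{i,t}\le\varepsilon_t<\sqrt Q/(10\sqrt J)$. The corresponding term in Lemma 5 is therefore at least $1/(120J)$. Hence

$$n(A)\le360J\,b(A)/d\qquad\text{for every nonempty proper }A. \tag{5}$$

**Step 3: the total price paid.** Let $c^s$ be the prices in step $s$. Let $c,v,w$ denote the final values, so that $c^s\le c$. Put $H^s=F(\mathcal I^s,c)$. The choice of $j$ and two uses of Lemma 3 give

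$$c^s(F^s)\le2c^s\big(F(\mathcal I^s,c^s)\big)\le4c^s(H^s)\le4c(H^s)\le4\sum_{A\in\mathcal L_c\cap\mathcal I^s}\ell_A .$$

The family $\mathcal L_c$ is the same for all $s$. Summing, and using (5), Lemma 3 and (1),

$$
\begin{aligned}
d\sum_sc^s(F^s)&\le CJ\sum_{A\in\mathcal L_c}\ell_Ab(A)\le CJ\sum_ec_eb_e\\
&=CJ\sum_i\frac{w_ib_i}{B_i}\le CJ\rho\sum_iv_i^{\kappa-1}.
\end{aligned} \tag{6}
$$

**Step 4: individual loads.** Let $\Phi=\sum_iv_i^\kappa$. A step raises $v_i$ by $d\deg_{F^s}(i)/B_i\le1$, and $v_i\ge\kappa$ always holds. Since $(1+1/\kappa)^{\kappa-1}<3$, the step raises $\Phi$ by at most $3\kappa d\,c^s(F^s)$.

The initial value is $m\kappa^\kappa\le\kappa\sum_iv_i^{\kappa-1}$. By (6) and Hölder's inequality, the final value satisfies

$$\Phi\le C\kappa(1+J\rho)\sum_iv_i^{\kappa-1}\le C\kappa(1+J\rho)\,m^{1/\kappa}\,\Phi^{1-1/\kappa}.$$

As $m^{1/\kappa}<3$, we obtain

$$dN_i/B_i\le\Phi^{1/\kappa}\le C\kappa(1+J\rho).$$

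By Lemma 4, each activation carries at most $Cd\log(mJ)$ bits. This proves the second claim. □

## Appendix D: Proof of Theorem 8

After a step at scale $Q$, every worker has squared error at most $4\theta=UQ/4$. Hence $e_i^2\le Q$ at the start of every step.

Fix worker $i$. Call a step in round $t$ *bad* if it starts with $e_i>(1+\delta)y_{i,t}$. Given the past, the event $U\le\delta e_i^2/Q$ has probability $\delta e_i^2/Q$. On this event the new squared error is at most $\delta e_i^2/4$, so $g\ge(1-\delta/4)e_i$ in the notation of Lemma 5.

In a bad step, $y_{i,t}\le(1-\delta/2)e_i$. On the event above, the term in Lemma 5 is thus at least $\delta^2/64$. That lemma, with $A=\{i\}$, holds for every outcome of our draws and on whichever graph the competitor uses. Taking expectations,

$$\mathbb E\sum_{\text{bad steps}}\frac{e_i^2}Q\le\frac{192\,b_i}{\delta^3d}. \tag{7}$$

The last step of each round has $Q=\lambda$, and a step never increases an error. Therefore

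$$\mathbb E\sum_t\|\omega_i^t-z^t\|^2\le(1+\delta)^2\sum_ty_{i,t}^2+\frac{192\lambda b_i}{\delta^3d}.$$

Since $\sum_ib_i\le2B$, the sum over workers is at most $((1+\delta)^2+\delta)\Xi\le(1+4\delta)\Xi$.

For the traffic, charge each used link to its child endpoint, which lies in $S$. Put $x=16e_i^2/Q$. By Lemma 4, the expected charge to $i$ in a step is at most

$$Cd\int_0^x\big(\log m+\ln(x/U)\big)\,dU\le Cd\log m\cdot\frac{e_i^2}Q .$$

Use (7) with $\delta=1$ for the steps with $e_i>2y_{i,t}$. In the other steps of round $t$, the ratios $e_i^2/Q$ sum to at most $16y_{i,t}^2/(3\lambda)$. The expected total is thus at most $C(B+d\,\Xi/\lambda)\log m$, which gives the claim. □

## Appendix E: Proof of Theorem 9

**(a)** In Lemma 4, add to each $x_i/\Delta$ a fresh shared vector, uniform on the unit cube, before rounding. Subtract these vectors after decoding. Each rounding error is then uniform on a centered cube and independent of the past.

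Every worker simulates the coordinator, with $\zeta=0$, on *formal* vectors. In the formal run, the total rounding error of a sum is replaced by a vector of the same root-mean-square norm, orthogonal to all updates and to all other errors. The simulation needs only the inner products of the updates so far. Each formal error has norm at most $\xi$, so Appendix C applies to the formal run.

Consider the ideal execution in which all decoding is correct. A linear combination of formal norm $N$ equals a rotated fixed vector plus a centered noise $X$ independent of $O$. Its mean squared norm is $N^2$.

The noise is a linear combination of independent uniform variables, so it is sub-Gaussian with variance proxy $\mathbb E\|X\|^2/d$. The chi-square Chernoff bound then gives

$$\Pr\big[\|X\|^2>4\,\mathbb E\|X\|^2\big]\le e^{-d/2}.$$

Outside this event, the combination has norm at most $3N$.

Triple the decoding radii, which changes the traffic by a constant factor. There are at most $mn$ decodings, so the real and ideal executions agree except with probability $mn\,e^{-d/2}$. Finally, project each output onto the ball of radius $\|z^t\|$. This never increases its error, and caps it at $2\|z^t\|$. The bound follows.

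**(b)** Take $2^h$ *servers* in a row. For each dyadic interval $I$ of at least two servers, add a *client* adjacent to the servers in $I$. Thus $m=2^{h+1}-1$. Put

$$r=4\alpha^2\varepsilon,\qquad b=\lceil d\log_2(12\alpha^2)\rceil .$$

By the standard covering bound, $b$ bits describe any vector of norm $r$ to within $\varepsilon$. Give each server the budget $hb$ and each client the budget $2^hhb$.

There are $h$ phases, starting with the full interval. The phase of $I$ consists of $h|I|/2$ requests. In a request, $z$ moves from $0$ to $rv$, for a fresh orthonormal direction $v$, and returns to $0$ in the next round. The client of $I$ has zero updates, and all other workers have equal updates. After the phase, replace $I$ by a uniformly random half.

Offline, each server in the discarded half answers $h$ requests. All errors are at most $\varepsilon$, and all budgets are met.

Now consider an online protocol and one request. Condition on the coins and on the images of all earlier directions. For large $d$, the vector $Ov$ is then uniform on the unit sphere of a space of dimension $d'\ge d/2$.

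By Markov's inequality, the client's model satisfies $\|\omega/r-Ov\|\le1/(2\alpha)$ with overall probability at least $3/4$. A ball of this radius covers at most a fraction $(2\alpha)^{-(d'-1)}$ of the sphere. By data processing, the client's transcript therefore has conditional mutual information with $Ov$ of at least

$$\tfrac34(d'-1)\ln(2\alpha)-\ln2\ \ge\ b/C .$$

These terms add as in Appendix B. By the end of its phase, the links of the client of $I$ have carried at least $bh|I|/C$ bits in expectation.

Given the history to that point, the last surviving server is uniform in $I$. Its link to this client thus carries at least $bh/C$ bits in expectation. Summing over its $h$ clients gives $bh^2/C$, which is $h/C$ times its budget. Some sequence in the family attains this expectation. □
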